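\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Hyp}[Thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exp}[Thm]{Example}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\ii}{\mathrm i}
\newcommand{\tV}{\tilde V}
\newcommand{\tL}{\tilde L}
\newcommand{\tG}{\tilde G}
\newcommand{\tmu}{\tilde\mu}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rigidity of the free energy in state-dependent\\ spectral Onsager dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned Onsager models are interpreted through their free energy, but deterministic data generally do not determine that energy when the operators depend on the state. We show that the spectral hypothesis class of Li, Zhu and Li is an exception. Consider a scalar field with a non-quadratic analytic bulk energy. Every real-analytic free energy that reproduces its dynamics near a stable equilibrium, with arbitrary state-dependent spectral multipliers, is a function of the true free energy and the conserved modes. Within the usual ansatz the function is affine in the energy. The result covers dissipative, conservative and mixed dynamics on tori, and it extends to bounded domains. It is a continuum phenomenon: for gradient flows it fails at every finite resolution with at least two modes. We also prove Lipschitz stability over finite dictionaries of energies, and H\"older stability over all $C^2$ energies for conservative systems in one dimension. Finally, we show that the class is not universal. Whatever free energy is chosen, it stays at an explicit positive distance from the Navier--Stokes and viscous Burgers equations.
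\end{abstract}

\section{Introduction}

A structured model of a mesoscopic system is expected to deliver a free energy with physical meaning, in addition to predictions. Li, Zhu and Li \cite{LZL} pursue this aim with the hypothesis class
\begin{equation}\label{eq:onsager}
\partial_tu=-[\mathcal M(u)+\mathcal W(u)]\frac{\delta V}{\delta u}.
\end{equation}
Here $\mathcal M(u)$ is symmetric and nonnegative, $\mathcal W(u)$ is skew, and both are Fourier multipliers that may depend on the whole state. Their network, Spectral OnsagerNet, fits all three components, and they draw conclusions about particle chains from the fitted $V$.

Two questions underlie this procedure: whether the data determine $V$, and which dynamics the class can represent. The first is answered in \cite[Section 4.3]{LZL} when the true and the learned operators are both constant. The network, however, uses state-dependent operators, and then the argument breaks down. The substitution
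\begin{equation}\label{eq:gauge}
(V,\mathcal M,\mathcal W)\longmapsto\bigl(\phi(V),\ \mathcal M/\phi'(V),\ \mathcal W/\phi'(V)\bigr),\qquad\phi'>0,
\end{equation}
leaves the dynamics unchanged \cite{ZSPL}. Much more freedom might be expected, because each Fourier mode has its own arbitrary functional with which to absorb a change of energy. For the same reason, one might expect the class to be nearly universal.

In this paper we prove that both expectations are wrong. Our main result, Theorem~\ref{thm:main}, says that for nonlinear systems and analytic energies, the only ambiguity is a reparametrization as in \eqref{eq:gauge}, which may depend on the conserved modes. Nothing is assumed about how the learned multipliers depend on the state. For the energy ansatz of Spectral OnsagerNet, only a constant scale and a shift remain. This is the affine relation observed numerically in \cite{LZL} for the Allen--Cahn equation. We then prove two stability estimates. One implies that, among the infinitely many conserved quantities of KdV, the class selects the Hamiltonian. Finally, we show that state dependence adds essentially no new polynomial PDEs to the class, and that Navier--Stokes cannot even be approximated.

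The main proof starts from the states at which one mode is momentarily at rest. There the force on that mode must vanish in every model. With finitely many modes this is a weak restriction. In the continuum, an arbitrarily small perturbation brings arbitrarily many further modes to rest, and the nonlinearity couples them generically. An algebraic lemma shows that $m+6$ such modes determine the Taylor expansion of the energy to order $m$, up to reparametrization.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:setting} sets out the hypotheses. Section~\ref{sec:analysis} contains the results on uniqueness, stability and expressivity, and Section~\ref{sec:conclusion} concludes. Examples and counterexamples are collected in Appendix~\ref{app:examples}. The longer proofs are sketched in the text and given in full in Appendix~\ref{app:proofs}.

\section{Related works}\label{sec:related}

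Without restrictions on the operator, a gradient structure is far from unique. Away from equilibria, any strict Lyapunov function of an ODE can serve as its energy \cite{BCF}; the behavior at equilibria is treated in \cite{BM}. This affects finite-dimensional architectures such as OnsagerNet \cite{YTEL}. The established remedy is to use fluctuations, through large deviations \cite{MPR}, particle statistics \cite{HHDZR} or the invariant measure of a stochastic model \cite{ZSPL}. We use only the deterministic vector field.

For deterministic fields, the closest result is the theorem of \cite{LZL} for constant operators, which allows a general spectrally irreducible energy. GENERIC-FNO \cite{SR1} records the non-uniqueness of its decomposition without characterizing it, and its successor \cite{SR2} prescribes the entropy and part of the energy. We know of no earlier uniqueness theorem for state-dependent multipliers, and of no earlier obstruction to approximation by the class \eqref{eq:onsager}.

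Several ingredients have precedents elsewhere. If modes are regarded as players, the energy in \eqref{eq:onsager} resembles an ordinal potential of a game \cite{MS}. Improvement cycles obstruct such potentials, and Theorem~\ref{thm:gap} uses a quantitative form of this idea. Ewerhart \cite{Ew} derives conditions on cross-derivatives at equilibria, related to the quadratic case of our Lemma~\ref{lem:poly}. For one-dimensional modes, the polynomials in that lemma are quasi-invariants of a hyperplane arrangement \cite{CV}. Their low-degree structure for planar arrangements is computed in \cite{FJ}. Theorem~\ref{thm:conservative} uses the commutator mechanism of Chow's theorem \cite{Ch}, and Theorem~\ref{thm:freeze} leads to the classical Helmholtz condition \cite{Ol}.

\section{Spectral Onsager principle}\label{sec:setting}

This section defines the class of learned models, states the hypotheses on the reference dynamics, and derives a linear condition that every exact model satisfies.

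\subsection{Modes and models}

Let $\Omega$ be the torus $\T^d=(\R/2\pi\mathbb Z)^d$ or a bounded, connected, smooth domain in $\R^d$, with normalized Lebesgue measure. We write $\ip\cdot\cdot$ and $|\cdot|$ for the inner product and norm of the real space $L^2(\Omega)$, and split this space into \emph{modes} $E_k$.
\begin{itemize}
\item On the torus, $E_k=\operatorname{span}\{\cos k\cdot x,\sin k\cdot x\}$, where $k$ and $-k$ label the same mode. For $k\neq0$, the $k$th Fourier coefficient identifies $E_k$ with $\mathbb C$.
\item On a domain, $E_k=\R e_k$ for an orthonormal eigenbasis $\{e_k\}$ of the Dirichlet or Neumann Laplacian.
\end{itemize}
For a set $S$ of modes, $E_S$ is their sum and $P_S$ is the orthogonal projection onto it. ``Large $k$'' means all $k$ outside a finite set.

\begin{Def}[Model]
A \emph{model} consists of a $C^1$ functional $\tV$ and scalars $\tL_k(u)$ with $\operatorname{Re}\tL_k(u)\ge0$, real when $\dim E_k=1$. Its \emph{force} $\tmu_k(u)\in E_k$ is the gradient of $\tV$ along $E_k$. Its \emph{rate} is $\tG_k(u)=-\tL_k(u)\tmu_k(u)$.
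\end{Def}

The real and imaginary parts of $\tL_k$ represent $\mathcal M$ and $\mathcal W$. We require no continuity in $u$ and no bound in $k$, so every member of the class of \cite{LZL} is a model. Each model satisfies
\begin{equation}\label{eq:law}
\ip{\tmu_k(u)}{\tG_k(u)}\le0,\qquad\text{and}\qquad \tmu_k(u)=0\ \Longrightarrow\ \tG_k(u)=0 .
\end{equation}

\subsection{Structural hypotheses}

The reference dynamics is $\partial_tP_ku=G_k(u)=-L_k(u)\mu_k(u)$, where $\mu_k$ is the force of
\begin{equation}\label{eq:ansatz}
V(u)=\frac12\sum_ka_k|P_ku|^2+\int_\Omega F(u(x))\,dx+V_2(P_Ku).
\end{equation}
A model \emph{reproduces} it if $\tG_k=G_k$ for all $k$. The following hypotheses are in force, except in Section~\ref{sec:express}.

\begin{Hyp}[State space]
The numbers $a_k$ are real and $|a_k|\to\infty$. For some $\sigma\in[\frac12,1]$, the Hilbert space $\X$ with norm $\|u\|_\X^2=\sum_k(1+|a_k|)^{2\sigma}|P_ku|^2$ contains $C_c^\infty(\Omega)$ and embeds continuously in $C(\overline\Omega)$.
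\end{Hyp}

For the Dirichlet energy, one may use the $H^1$ norm when $d=1$ and the $H^2$ norm when $d\le3$.

\begin{Hyp}[Nonlinearity]
The function $F$ is real-analytic on an open interval $I$, and $F'''\not\equiv0$. The set $K$ is finite, and $V_2$ is real-analytic on $E_K$.
\end{Hyp}

Thus $V$ is analytic on the convex open set $\X_I=\{u\in\X:u(\overline\Omega)\subset I\}$. The energy implemented in Spectral OnsagerNet has the form \eqref{eq:ansatz}, with analytic activation functions.

\begin{Hyp}[Reference operators]
The dynamics is given on a nonempty connected open set $U\subset\X_I$. Each $L_k$ is continuous on $U$ and is either nowhere zero (an \emph{active} mode) or identically zero (a \emph{conserved} mode). Only finitely many modes are conserved.
\end{Hyp}

\subsection{Turning points}

Let $H_{kl}(u):E_l\to E_k$ be the derivative of $\mu_k$ along $E_l$. These are the blocks of the Hessian of $V$. For sets of modes, $H_{ST}$ denotes the corresponding block matrix.

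\begin{Def}[Turning points and leaves]
A state $u\in U$ is a \emph{turning point} of an active mode $k$ if $\mu_k(u)=0$ and $H_{kk}(u)$ is invertible. Let $J$ be the set of modes that have a turning point in $U$. A \emph{leaf} is a connected component of a subset of $U$ obtained by fixing $P_ku$ for all $k\notin J$.
\end{Def}

Turning points can be read off from the dynamics: they are the zeros of $G_k$ at which its derivative along $E_k$ is invertible. By Lemma~\ref{lem:add}, $J$ contains all large modes, however small $U$ is. If $U$ contains a local minimizer of $V$ with positive definite Hessian, then $J$ contains all active modes. If in addition no mode is conserved, the only leaf is $U$.

\begin{Lem}\label{lem:turn}
Let $G_k$ vanish at $u$ and have an invertible derivative along $E_k$ there. There are $r_0,C>0$ with the following property. If a model satisfies $|\tG_k-G_k|\le\epsilon$ on $\{u+v:v\in E_k,\ |v|\le r_0\}$, then
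\[
|\tmu_k(u)|\le3\max_{v\in E_k,\,|v|\le r}|\tmu_k(u+v)-\tmu_k(u)|\qquad\text{for all }r\in(0,r_0]\text{ with }r\ge C\epsilon .
\]
In particular, $\epsilon=0$ implies $\tmu_k(u)=0$.
\end{Lem}

\begin{proof}
Let $\Gamma$ be the derivative, $c=\|\Gamma^{-1}\|^{-1}$ and $C=4/c$. Choose $r_0$ so that $|G_k(u+v)-\Gamma v|\le c|v|/4$ for $|v|\le r_0$. Assume $\tmu_k(u)\ne0$, let $\xi$ be its unit direction, and put $v=cr\Gamma^{-1}\xi$. Then $|v|\le r$ and $\tG_k(u+v)=cr\eta$ with $|\eta-\xi|\le\frac12$. By \eqref{eq:law},
\[
0\ge\ip{\tmu_k(u+v)}{\eta}\ge\tfrac12|\tmu_k(u)|-\tfrac32|\tmu_k(u+v)-\tmu_k(u)|.\qedhere
\]
\end{proof}

Hence every model that reproduces the reference dynamics satisfies
\begin{equation}\label{eq:T}
\tmu_k(u)=0\quad\text{whenever $u$ is a turning point of $k$.}
\end{equation}
This condition is linear in $\tV$ and does not involve the learned operators.

\section{Theoretical analysis}\label{sec:analysis}

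We first show that \eqref{eq:T} determines an analytic energy up to reparametrization. We then allow a fitting error, and finally ask which dynamics admit a model at all.

\subsection{Uniqueness of the state-dependent factorization}

\begin{Thm}[Rigidity of the free energy]\label{thm:main}
Let $\tV$ be a real-analytic functional on $U$ that satisfies \eqref{eq:T}. On each leaf $\Lambda$,
\[
\tV=\phi\circ V
\]
for a function $\phi$ that is continuous on the interval $V(\Lambda)$ and analytic in its interior.

In particular, this holds for every model with analytic energy that reproduces the reference dynamics on $U$. For such a model and $k\in J$, we have $\tL_k=L_k/\phi'(V)$ wherever $\mu_k\ne0$.
\end{Thm}

\begin{proof}[Proof sketch]
We show that $\omega=d\tV\wedge dV$ vanishes along the leaves. Take a common turning point $u$ of a mode $j$ and a large mode $k$. For any $m$, there are states arbitrarily close to $u$ at which $m+4$ further modes also turn. Since $F$ is not quadratic, the Hessian blocks that couple these $m+6$ modes can be made generic. At such a state, \eqref{eq:T} forces $\tV$ to agree to order $m$, along these modes, with a polynomial in $V$. In the limit, $\omega$ vanishes to infinite order along $E_j\oplus E_k$ at $u$. Analytic continuation finishes the argument. See Appendices~\ref{app:poly}--\ref{app:main}.
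\end{proof}

The energy $\tV$ need not be local, translation invariant or of the form \eqref{eq:ansatz}. Appendix~\ref{app:examples} shows that the conclusion can fail if $F$ is quadratic, if there are only finitely many modes, or if $\tV$ is only smooth.

\begin{Rem}\label{rem:smooth}
Smooth energies are still determined to all orders at an equilibrium. Suppose that $\tV\in C^\infty(U)$ satisfies \eqref{eq:T}, and that $u_*$ is a turning point of every mode in $J$. Then $(d\tV\wedge dV)(e,e')$ vanishes to infinite order at $u_*$ for all $e\in E_j$, $e'\in E_{j'}$ with $j,j'\in J$. This is proved in Appendix~\ref{app:main}.
\end{Rem}

Within the ansatz \eqref{eq:ansatz}, the reparametrization reduces to a scale and a shift.

\begin{Cor}[Identifiability of Spectral OnsagerNet]\label{cor:affine}
In Theorem~\ref{thm:main}, suppose that $\tV$ also has the form \eqref{eq:ansatz}, with its own coefficients $\tilde a_k$, finite set $\tilde K$, and analytic functions $\tilde F$ on $I$ and $\tV_2$. Then there is $\lambda\in\R$ such that $\tV-\lambda V$ is constant on each leaf. If the model reproduces the dynamics, then $\lambda\neq0$, and $\tL_k=L_k/\lambda$ for $k\in J$ wherever $\mu_k\ne0$.
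\end{Cor}

\begin{proof}
Let $U'$ be the open dense set of nonconstant states at which $\mu_l\ne0$ for some $l\in J$. By the theorem, there is an analytic function $\lambda$ on $U'$ with $\tmu_k=\lambda\mu_k$ for all $k\in J$. Let $u\in U'$ be a turning point of a mode $k\notin K\cup\tilde K$, and let $0\ne e\in E_k$. Differentiating $\ip{\tmu_k}e=\lambda\ip{\mu_k}e$ at $u$ gives
\[
\bigl(\tilde a_k+\tilde F''(u)\bigr)e=\lambda(u)\bigl(a_k+F''(u)\bigr)e\quad\text{in }\Omega .
\]
Thus $\tilde F''-\lambda(u)F''$ is constant on the nondegenerate interval $u(\Omega)$, and $\tilde F'''=\lambda(u)F'''$ on $I$. This fixes the value $\lambda(u)$ independently of $u$. Such states are dense in $U'$ by Lemma~\ref{lem:add}, so $\lambda$ is constant.
\end{proof}

For Allen--Cahn data near a stable phase, an exact model of this form with continuous multipliers therefore has constant operators, although this was never imposed.

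\subsection{Stability under fitting errors}

Since \eqref{eq:T} is linear, rigidity yields a Lipschitz estimate over any finite dictionary of energies. The operators remain unrestricted.

\begin{Thm}[Lipschitz stability]\label{thm:lip}
Let $\mathcal V$ be a finite-dimensional normed space of analytic functionals on $U$. There are a finite set $S$ of modes, a compact set $\mathcal K\subset U$ and a constant $C$ with the following property. For every model with $\tV\in\mathcal V$, some $V^\sharp\in\mathcal V$ is a function of $V$ on each leaf and satisfies
\[
\|\tV-V^\sharp\|\le C\epsilon\|\tV\|,\qquad\epsilon=\max_{k\in S}\,\sup_{\mathcal K}|\tG_k-G_k| .
\]
If the members of $\mathcal V$ have the form in Corollary~\ref{cor:affine}, that function is affine.
\end{Thm}

\begin{proof}
Let $\mathcal V_0\subset\mathcal V$ be the subspace defined by \eqref{eq:T}. Its members have the required form by Theorem~\ref{thm:main} and Corollary~\ref{cor:affine}. Finitely many of the conditions, say $\tmu_{k_i}(u_i)=0$, already define $\mathcal V_0$. Hence
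\[
\operatorname{dist}(\tV,\mathcal V_0)\le C\max_i|\tmu_{k_i}(u_i)| .
\]
Let $S=\{k_i\}$, and let $\mathcal K$ be the union of the closed balls in Lemma~\ref{lem:turn}. On the $i$th ball, $\tmu_{k_i}$ has Lipschitz constant at most $C\|\tV\|$. For small $\epsilon$, the lemma bounds each $|\tmu_{k_i}(u_i)|$ by $C\epsilon\|\tV\|$. For the remaining $\epsilon$, take $V^\sharp=0$ and enlarge $C$.
\end{proof}

The proof also gives a way to recover the energy: solve a finite homogeneous linear system at turning points, without fitting any operator.

\subsection{Conservative dynamics}

For conservative systems, the learned energy need not be analytic, and finitely many modes suffice. Let $\Omega=\T^1$, $V_2=0$, $U=\X_I$, $L_0=0$, and $L_k=\ii w_k$ for $k\ge1$, with $w_k(u)$ real and nonzero. Fix $N\ge2$ and work in $\X_N=E_0\oplus\dots\oplus E_N$. Let $D$ be a bounded union of connected components of
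\[
\{u\in\X_N\cap\X_I:(P_0u,V(u))\in O\},\qquad O\subset\R^2\text{ open},
\]
with $\overline D\subset\X_I$. An energy well over an interval of masses is a typical example.

\begin{Thm}[Recovery of the Hamiltonian]\label{thm:conservative}
There are $C,\theta>0$, depending only on the reference dynamics, $N$ and $D$, such that every model on $\X_N$ with measurable multipliers and with $\tV$ of class $C^2$ near $\overline D$ satisfies
\[
\int_D\min_{\lambda\in\R}\sum_{k=1}^N|\tmu_k(u)-\lambda\mu_k(u)|\,du\le CB\epsilon^\theta .
\]
Here $B=\sup_D(|\nabla\tV|+|\nabla^2\tV|)$ and $\epsilon=\int_D\sum_{k=1}^N|\tG_k-G_k|\,du$.
\end{Thm}

\begin{proof}[Proof sketch]
Moving one mode with the others frozen preserves $D$ and, after a time change, Lebesgue measure. By \eqref{eq:law}, $\tV$ is almost monotone along each such flow, so it is almost conserved. It is then almost conserved along their commutators as well. The flows and their commutators span the tangent space of the surfaces of fixed mass and energy almost everywhere. See Appendix~\ref{app:conservative}.
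\end{proof}

The learned model is allowed to be dissipative. When $\epsilon=0$, its energy is locally a function of the mass and of $V$, away from the states where $\mu_1=\dots=\mu_N=0$. For KdV this applies at every resolution $N\geq2$. It excludes the momentum and the higher integrals, although the full equation conserves them.

\subsection{Limits of expressivity}\label{sec:express}

We now take a given equation on the torus and ask whether it has a model. For polynomial PDEs, the state dependence of a smooth model can always be removed, apart from an exceptional set of frequencies.

\begin{Thm}[Freezing the operators]\label{thm:freeze}
Let $G(u)$ be a nonlinear polynomial in $u$ and its derivatives, with constant real coefficients, $G(0)=0$ and nonzero linear part. Suppose that a model with $\tV$ and all $\tL_k$ of class $C^\infty$ reproduces $G$ near $0$ in $H^s(\T^d)$, with $s$ large. Then there are a nonzero even polynomial $\pi$ and a polynomial functional $V^\circ$, defined on real trigonometric polynomials with frequencies in $\{\pi\ne0\}$, such that
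\[
G_k(u)=-\tL_k(0)\,\mu_k^\circ(u)
\]
for all such $u$ and all $k$ with $\pi(k)\ne0$. Here $\mu^\circ_k$ is the force of $V^\circ$.

For $G(u)=p(\partial_x)u-uu_x$, this forces the polynomial $p$ to be odd.
\end{Thm}

The proof is in Appendix~\ref{app:freeze}. When $d=1$, only finitely many frequencies are exceptional. The last assertion excludes the viscous Burgers, KdV--Burgers and Kuramoto--Sivashinsky equations.

Navier--Stokes appears in \cite{LZL} as an instance of the general Onsager principle, with an operator that is not a convolution. The next result shows that no change of energy brings it into the convolution class, even approximately.

\begin{Thm}[Approximation gap]\label{thm:gap}
Let $G$ be the Navier--Stokes vector field on $\T^2$ in vorticity form, or the Burgers vector field $\nu u_{xx}-uu_x$ on $\T^1$, with any viscosity $\nu>0$. There are two modes $j,k$ and a compact four-dimensional set $\mathcal K$ of trigonometric polynomials such that every model defined near $\mathcal K$ satisfies
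\[
\max_{l\in\{j,k\}}\frac{\sup_{\mathcal K}|\tG_l-G_l|}{\sup_{\mathcal K}|G_l|}\ge\frac1{37}.
\]
\end{Thm}

\begin{proof}
The vorticity equation reads
\[
\partial_t\hat u_l=-\nu|l|^2\hat u_l-\sum_{p+q=l,\ p\ne0}|p|^{-2}(p_1q_2-p_2q_1)\hat u_p\hat u_q .
\]
For this equation take $u_*=20\nu\cos x_1$, $j=(1,1)$, $k=(2,1)$ and $(a,b)=(2\nu,5\nu)$. For Burgers take $u_*=8\nu\sin3x$, $j=1$, $k=4$ and $(a,b)=(\nu,16\nu)$. On $u_*+E_j\oplus E_k$, use the complex coordinates $y=\hat u_j$ and $z=2\hat u_k$. In both cases the two rates, in these coordinates, are
\[
G_j=a(2z-y),\qquad G_k=-b(2y+z).
\]
Let $\mathcal K=\{|y|\le15,\ |z|\le7\}$. There $|G_j|\le29a$ and $|G_k|\le37b$. It therefore suffices to refute the assumption that $|\tG_j-G_j|<a$ and $|\tG_k-G_k|<b$ on $\mathcal K$.

Suppose that $\tV$ is minimized in one variable over a centered disc or annulus. At an interior minimizer, the learned rate vanishes by \eqref{eq:law}. At a minimizer on the outer circle, the force is a nonpositive multiple of the outer normal. By both parts of \eqref{eq:law}, the learned rate cannot point strictly inward there.

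Let $(y,z)$ be any minimizer of $\tV$ on $\mathcal K'=\mathcal K\cap\{|z|\ge1\}$. On $|y|=15$, the rate $\tG_j$ points strictly inward. So $\tG_j(y,z)=0$, which gives $|y-2z|<1$. Then $|\tG_k/b+5z|<3$, so $\tG_k$ has a strictly negative radial component. Consequently every minimizer has $|z|=1$ and $1<|y|<3$.

Fix this $y$, and let $z'$ minimize $\tV(y,\cdot)$ over the disc $|z'|\le7$. On its boundary $\tG_k$ points strictly inward, because $2|y|+1<7$. Hence $\tG_k(y,z')=0$, so $|z'+2y|<1$ and $|z'|>1$. Thus $(y,z')$ is a minimizer on $\mathcal K'$ with $|z'|\ne1$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A spectral Onsager model obeys the second law separately in every mode. For nonlinear fields, this determines an analytic free energy up to reparametrization from deterministic dynamics, even when the operators depend arbitrarily on the state. The same constraint keeps Navier--Stokes and viscous Burgers out of the closure of the class, whatever the size of the network.

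The results have definite limits. They concern scalar fields and operators that are diagonal in a fixed basis, so they do not cover mobilities such as $-\nabla\cdot(m(u)\nabla\,\cdot\,)$. They use the vector field on open sets or on prescribed compact sets of states, and the stability constants are not explicit. It remains open whether some larger class contains fluid transport and still identifies the energy.

\appendix

\section{Examples}\label{app:examples}

\begin{Exp}[Classical equations]
For Allen--Cahn, with periodic or Neumann conditions and $d\le3$, the $a_k$ are the eigenvalues of $-\Delta$, $F$ is the quartic double well, and $L_k=1$. The state $u\equiv1$ is a turning point of every mode, so any $U$ containing it is a single leaf. For Cahn--Hilliard, $L_k=a_k$, and the leaves of such a $U$ are the components of the sets of fixed mass. The same holds for KdV when $0\in U$, with $a_k=k^2$, $F(s)=-s^3$ and $L_k=-\ii k$. In each case every $L_k$ may be multiplied by its own positive continuous functional.
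\end{Exp}

\begin{Exp}[Nonlinearity is needed]
Let $F=V_2=0$. For any $c_k\in[1,2]$, the energy $\frac12\sum_kc_ka_k|P_ku|^2$ with multipliers $L_k/c_k$ gives the same dynamics.
\end{Exp}

\begin{Exp}[Infinitely many modes are needed]
Restrict $V$ to $E_S$ with $2\le|S|<\infty$, let $L_k=1$, and let $u_*$ be a nondegenerate local minimizer. Put
\[
\tV=V+\prod_{l\in S}|\mu_l|^4 .
\]
Then $\tmu_k=\mu_k+|\mu_k|^2h_k$ with $h_k$ analytic. Identify $E_k$ isometrically with $\R$ or $\mathbb C$. Near $u_*$, the multipliers $\tL_k=(1+\overline{\mu_k}h_k)^{-1}$ are analytic, have positive real part, and reproduce the dynamics. The product vanishes on $\{\mu_k=0\}$, which meets every nearby level of $V$, but it is not identically zero. So $\tV$ is not a function of $V$.
\end{Exp}

\begin{Exp}[Smoothness is not enough]
On $H^1(\T^1)$, let $V(u)=\int(\frac12u_x^2+\frac12u^2+\frac14u^4)$ and $L_k=1$, and write $\bar u$ for the mean. Jensen's inequality gives $V(u)\ge V(\bar u)+\frac12\|u-\bar u\|_{H^1}^2$. Choose $\chi\in C_c^\infty(\R^2)$ with $\partial_1\chi(1,\frac34)\ne0$. Take its support so close to $(1,\frac34)$ that $\mu_0(u)\ge1$ whenever $(\bar u,V(u))$ lies in it. For $\tV=V+t\chi(\bar u,V)$,
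\[
\tmu_k=(1+t\partial_2\chi)\mu_k\quad(k\ne0),\qquad\tmu_0=(1+t\partial_2\chi+t\partial_1\chi/\mu_0)\mu_0 .
\]
For small $t\ne0$ these factors are smooth and positive, so their inverses give a model of the same dynamics. But $d\tV\wedge dV=t\partial_1\chi\,d\bar u\wedge dV$ is not identically zero.
\end{Exp}

\section{Detailed proofs}\label{app:proofs}

\subsection{A rigidity lemma for polynomials}\label{app:poly}

Let $S$ be a finite set of modes. A symmetric operator $H$ on $E_S$ is called \emph{generic} if, for every four-element set $T\subset S$, the following hold.
\begin{itemize}
\item[(G1)] If endomorphisms $R_k$ of $E_k$, $k\in T$, satisfy $R_kH_{kl}=H_{kl}R_l^\top$ for all distinct $k,l\in T$, then they are all the same multiple of the identity.
\item[(G2)] For distinct $k,k'\in S\setminus T$, the map $H_{\{k,k'\}T}:E_T\to E_k\oplus E_{k'}$ is onto.
\end{itemize}

\begin{Lem}\label{lem:generic}
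Genericity depends only on the off-diagonal blocks of $H$, and holds for an open dense set of them.
\end{Lem}

\begin{proof}
There are finitely many conditions. Each says that a matrix depending linearly on these blocks has the largest possible rank, so one example of each suffices. For (G2), use $\dim E_T\ge4\ge\dim(E_k\oplus E_{k'})$.

For (G1), take $H_{kl}=v_{kl}v_{lk}^\top$ with $0\ne v_{kl}\in E_k$. When $\dim E_k=2$, choose the three vectors $v_{kl}$ pairwise non-parallel. The equations say that $v_{kl}$ and $v_{lk}$ are eigenvectors of $R_k$ and $R_l$ with a common eigenvalue. An endomorphism of a plane with three eigendirections is scalar, so (G1) holds.
\end{proof}

Let $H$ be invertible. Put $Q(z)=\frac12\ip{Hz}z$ and $\ell_k(z)=P_kHz$, and write $\nabla_k$ for the gradient along $E_k$. Then $\nabla_kQ=\ell_k$.

\begin{Lem}\label{lem:poly}
Let $H$ be invertible and generic. Let $P$ be a homogeneous polynomial on $E_S$ of degree $m\le|S|-6$ such that $\nabla_kP=0$ on $\ker\ell_k$ for every $k\in S$. Then $P$ is a multiple of $Q^{m/2}$ if $m$ is even, and $P=0$ if $m$ is odd.
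\end{Lem}

\begin{proof}
Use the components of the $\ell_k$ as coordinates on $E_S$. A monomial \emph{avoids} $T$ if it contains no component of any $\ell_k$ with $k\in T$. Let $I_T$ be the ideal generated by these components, and let $I_k=I_{\{k\}}$. A polynomial lies in $I_T$ exactly when it vanishes on $\bigcap_{k\in T}\ker\ell_k$, or equivalently when none of its monomials avoids $T$. Membership and congruences for vectors and matrices are meant entrywise.

A monomial of degree at most $m$ avoids at least six modes. Therefore
\begin{equation}\label{eq:count}
\deg f\le m,\quad f\in I_T\text{ for all six-element sets }T\ni k\quad\Longrightarrow\quad f\in I_k .
\end{equation}
We argue by induction on $m$. The cases $m=0,1$ are immediate, so let $m\ge2$.

\emph{Step 1: a common factor.} Write $\nabla_kP=R_k\ell_k$, where $R_k$ is a matrix of homogeneous polynomials of degree $m-2$. For $k\ne l$, the symmetry of second derivatives gives
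\[
R_kH_{kl}\equiv H_{kl}R_l^\top\pmod{I_{\{k,l\}}}.
\]
Let $r_k=\operatorname{tr}R_k/\dim E_k$. Applying (G1) pointwise shows that $R_k-r_k\mathrm{Id}$ and $r_k-r_l$ lie in $I_T$ whenever $k,l\in T$ and $|T|=4$. By \eqref{eq:count}, $R_k\equiv r_k\mathrm{Id}$ modulo $I_k$.

A monomial of degree $m-2$ that avoids $k$ and $l$ also avoids two further modes. It thus has the same coefficient in $r_k$ and $r_l$. Define $R$ by giving each such monomial its coefficient in $r_k$, for any $k$ that it avoids. Then $R\equiv r_k$ modulo $I_k$, and
\begin{equation}\label{eq:common}
\nabla_kP\equiv R\ell_k\pmod{I_k^2}\qquad\text{for all }k\in S .
\end{equation}

\emph{Step 2: the factor satisfies the hypothesis.} Let $|T|=4$, $k\notin T$, and $v\in E_T\cap\ker\ell_k$. The directional derivative $\partial_v$ annihilates $\ell_k$, so \eqref{eq:common} gives
\[
\partial_v\nabla_kP\equiv(\partial_vR)\ell_k\pmod{I_k^2}.
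\]
For the modes of $T$, \eqref{eq:common} gives $\partial_vP\equiv R\,\partial_vQ$ modulo $I_T^2$. Here $\partial_vQ\in I_T$ and $\nabla_k\partial_vQ=\ell_k(v)=0$. Hence $\nabla_k\partial_vP\in I_T$. It follows that $(\partial_vR)\ell_k\in I_k^2+I_T$, and comparing monomials yields $\partial_vR\in I_{T\cup\{k\}}$.

Take distinct $k,k'\notin T$. By (G2), $E_T=(E_T\cap\ker\ell_k)+(E_T\cap\ker\ell_{k'})$. So $\nabla_jR\in I_{T\cup\{k,k'\}}$ for every $j\in T$. Now \eqref{eq:count} gives $\nabla_jR\in I_j$ for every $j\in S$.

By induction, $R=0$ if $m$ is odd, and $R=cQ^{m/2-1}$ if $m$ is even. In the even case, subtract $(2c/m)Q^{m/2}$ from $P$. We may then assume that $\nabla_kP\in I_k^2$ for all $k$, and must show that $P=0$.

\emph{Step 3: the remainder vanishes.} Suppose that a component $f$ of some $\nabla_kP$ is nonzero. Let $s\ge2$ be the least degree in the components of $\ell_k$ among its monomials, and let $f_s$ be the part of that degree. Choose a monomial of $f_s$, a component $\xi$ of $\ell_k$ that divides it, and a four-element set $T$ that it avoids. By (G2), there is $v\in E_T$ on which $\xi$ equals $1$ and the other component of $\ell_k$, if any, vanishes.

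The part of $\partial_vf$ of degree $s-1$ in $\ell_k$ is $\partial f_s/\partial\xi$. This contains a monomial avoiding $T$, so $\partial_vf\notin I_T$. On the other hand, $\partial_vP\in I_T^2$, which gives $\partial_v\nabla_kP=\nabla_k\partial_vP\in I_T$. This contradiction shows that $P=0$.
\end{proof}

\subsection{Generic common turning points}

For a finite set $S$ of active modes, let $Z_S$ be the set of common turning points of these modes at which $H_{SS}$ is invertible. Put $Z_\emptyset=U$. By the implicit function theorem, $Z_S$ is a submanifold. Moreover, every state near $u\in Z_S$ can be written as $u'+z$, with $u'\in Z_S$ near $u$ and $z\in E_S$ small, both depending smoothly on the state.

\begin{Lem}\label{lem:add}
If $u\in Z_S$, then $\operatorname{dist}_\X(u,Z_{S\cup\{l\}})\to0$ as $l\to\infty$.
\end{Lem}

\begin{proof}
Write $\mu_k(u)=a_kP_ku+P_kN(u)$, where $N(u)=F'(u)+\nabla V_2(P_Ku)\in L^2$. The derivative $N'(u)$ is a bounded operator on $L^2$ that depends continuously on $u$ in operator norm. For large $l$, the mode is active and $|a_l|\ge1$. Since $\sigma\le1$, we then have $\|a_l^{-1}P_lf\|_\X\le2|P_lf|$ for all $f\in L^2$.

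For small $w\in E_S\oplus E_l$, let
\[
\Phi_l(w)=H_{SS}(u)^{-1}\mu_S(u+w)+a_l^{-1}\mu_l(u+w),\qquad\mu_S=\sum_{k\in S}\mu_k .
\]
Then $\|\Phi_l(0)\|_\X\le\|P_lu\|_\X+2|P_lN(u)|\to0$. For $v=v_S+v_l$, differentiation gives
\[
\|\Phi_l'(w)v-v\|_\X\le C\bigl(\|N'(u+w)-N'(u)\|\,|v|+|v_l|+|P_lN'(u)v_S|\bigr),
\]
with $C$ independent of $l$. Here $|v_l|\le(1+|a_l|)^{-\sigma}\|v\|_\X$, and $\|P_lN'(u)P_S\|\to0$ because $E_S$ is finite-dimensional. So for large $l$, the map $w\mapsto w-\Phi_l(w)$ has Lipschitz constant at most $\frac12$ on an $\X$-ball of fixed radius.

The contraction principle gives a zero $w_l$ of $\Phi_l$ with $\|w_l\|_\X\le2\|\Phi_l(0)\|_\X$, and $\Phi_l'(w_l)$ is invertible. At $u+w_l$, the blocks $H_{kk}$ with $k\in S$ are invertible by continuity, and so is $H_{ll}=a_l\mathrm{Id}+O(1)$. Hence $u+w_l\in Z_{S\cup\{l\}}$.
\end{proof}

Since $F''$ is not constant, there is at most one identity of the form $F'''=c_0+c_1F''$. Enlarge the finite set $K$ so that it contains the conserved modes. If such an identity holds with $c_1\ne0$, also include the modes with $a_k=c_0/c_1$.

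A list $S=(k_1,\dots,k_n)$ of distinct active modes is called \emph{sparse} if $k_2,\dots,k_n\notin K$ and the map
\begin{equation}\label{eq:sparse}
E_{k_1}\oplus\bigoplus_{i<i'}E_{k_i}\otimes E_{k_{i'}}\longrightarrow C(\Omega),
\end{equation}
given by pointwise multiplication and summation, is injective. A single active mode is sparse.

\begin{Lem}\label{lem:sparse}
A sparse list remains sparse when any sufficiently large mode $l$ is appended.
\end{Lem}

\begin{proof}
Let $Y$ be the image of \eqref{eq:sparse}. We must show that no nonzero element of $E_S\otimes E_l$ is mapped into $Y$.

On the torus, such an element is mapped to $\operatorname{Re}(h\,e^{\ii l\cdot x})$, where $h\neq0$ is a complex trigonometric polynomial of bounded degree. For large $l$, the frequencies of $he^{\ii l\cdot x}$, of its conjugate and of $Y$ are pairwise disjoint. This proves the claim.

On a domain, suppose that $h_le_l=y_l\in Y$ with $0\ne h_l\in E_S$ for infinitely many $l$. All these functions are analytic in the connected set $\Omega$, so $y_l\ne0$. After normalizing and passing to a subsequence, $y_l\to y\ne0$ locally uniformly, since $Y$ is finite-dimensional. Then $e_l$ has no zero in some fixed ball for infinitely many $l$. This is impossible. By Green's identity, $e_l$ has a zero in every closed ball in $\Omega$ whose first Dirichlet eigenvalue is less than the eigenvalue of $e_l$.
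\end{proof}

\begin{Lem}\label{lem:free}
If $S$ is sparse, the states at which $H_{SS}$ is generic are dense in $Z_S$.
\end{Lem}

\begin{proof}
Fix a ball $\mathcal B\Subset\Omega$ and a function $w\in C_c^\infty(\Omega)$ that is analytic at no point of $\mathcal B$. Call a state \emph{rough} if it equals $tw$ plus a finite sum of modes, with $t\ne0$. Rough states are dense in $\X$ and remain rough when an element of $E_S$ is added. They are therefore dense in $Z_S$.

We show that the map sending a state in $Z_S$ to the blocks $(H_{k_ik_{i'}})_{i<i'}$ is a submersion at each rough state $u$. The claim then follows from Lemma~\ref{lem:generic}, because submersions are open.

At most one mode of $S$ lies in $K$. For $e,e'$ in distinct modes of $S$, the Hessian entry is therefore $\int F''(u)ee'$. By sparseness, a nontrivial linear combination of the entries has the form $\int F''(u)\psi$, where $\psi$ is analytic in $\Omega$ and $\psi\notin E_{k_1}$. If the map is not a submersion at $u$, the differential of such a combination vanishes on $T_uZ_S$. It then equals the differential of $\ip{\mu_S}\beta$ for some $\beta\in E_S$. This means that
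\[
F'''(u)\psi=F''(u)\beta+\alpha\quad\text{in }\Omega,\qquad\alpha=\sum_{k\in S}a_kP_k\beta+\nabla^2V_2(P_Ku)P_K\beta .
\]

The function $g(x,s)=F'''(s)\psi(x)-F''(s)\beta(x)-\alpha(x)$ is analytic on $\Omega\times I$ and vanishes on the graph of $u$. Suppose that $\partial_s^rg(x,u(x))\not\equiv0$ on $\mathcal B$ for some $r$, and take the least such $r\ge1$. The implicit function theorem, applied to $\partial_s^{r-1}g$, makes the continuous function $u$ analytic near a point of $\mathcal B$. This contradicts roughness. Hence $g=0$ on $\mathcal B\times I$, and so on $\Omega\times I$.

Evaluating at a point where $\psi\ne0$ gives an identity $F'''=c_0+c_1F''$. Since $1$ and $F''$ are linearly independent, $\beta=c_1\psi$ and $\alpha=c_0\psi$. There are two cases.
\begin{itemize}
\item If $c_1=0$, then $\beta=0$. Hence $\alpha=0$, $c_0=0$ and $F'''\equiv0$, which is excluded.
\item If $c_1\ne0$, then $\alpha=(c_0/c_1)\beta$. For $i\ge2$, projection onto $E_{k_i}$ gives $(a_{k_i}-c_0/c_1)P_{k_i}\beta=0$, so $P_{k_i}\beta=0$. Thus $\psi=\beta/c_1\in E_{k_1}$, which is also excluded.\qedhere
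\end{itemize}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Remark~\ref{rem:smooth}}\label{app:main}

Let $\omega=d\tV\wedge dV$. The first two steps use only \eqref{eq:T} and $\tV\in C^\infty$.

\emph{Step 1: expansion at a generic state.} Let $u\in Z_S$, where $|S|=m+6$ and $H_{SS}(u)$ is generic. Restrict all functionals to $u+z$ with $z\in E_S$. Then $V(u+z)-V(u)=Q(z)+O(|z|^3)$. We claim that for each $n\le m$ there is a polynomial $\phi_n$ with
\[
\tV-\phi_n(V)=O(|z|^{n+1}).
\]
For $n=0$, take $\phi_0=\tV(u)$. Given $\phi_{n-1}$, write $\tV-\phi_{n-1}(V)=P+O(|z|^{n+1})$, with $P$ homogeneous of degree $n$.

For $k\in S$, the zeros of $\mu_k$ near $u$ are turning points, and they form a submanifold with tangent space $\ker\ell_k$. By \eqref{eq:T}, $\nabla_k(\tV-\phi_{n-1}(V))$ vanishes on it. Taking leading terms along curves gives $\nabla_kP=0$ on $\ker\ell_k$. By Lemma~\ref{lem:poly}, either $P=0$, or $n$ is even and $P=cQ^{n/2}$. In the latter case put $\phi_n(t)=\phi_{n-1}(t)+c(t-V(u))^{n/2}$. This proves the claim.

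It follows that $\omega=d(\tV-\phi_m(V))\wedge dV=O(|z|^{m+1})$ on $u+E_S$.

\emph{Step 2: vanishing to infinite order.} Let $j\in J$. By Lemmas~\ref{lem:add} and~\ref{lem:sparse}, for large $k$ the pair $(j,k)$ is sparse and $Z_{\{j,k\}}\ne\emptyset$. Put $E=E_j\oplus E_k$, and fix $u\in Z_{\{j,k\}}$, $e,e'\in E$ and $m\geq0$.

Apply Lemmas~\ref{lem:add} and~\ref{lem:sparse} a further $m+4$ times, and then Lemma~\ref{lem:free}. This produces states $u'$ arbitrarily close to $u$, each satisfying the assumptions of Step~1 for some set $S\supset\{j,k\}$. The set $S$ depends on $u'$, but $E$ does not. All derivatives of $\omega(e,e')$ along $E$ of order at most $m$ vanish at $u'$. By continuity they vanish at $u$. Since $m$ is arbitrary, $\omega(e,e')$ vanishes to infinite order along $E$ at every point of $Z_{\{j,k\}}$.

\emph{Step 3: vanishing on $U$.} Now let $\tV$ be analytic. Near a point of $Z_{\{j,k\}}$, every state has the form $u'+z$ with $u'\in Z_{\{j,k\}}$ and $z\in E$, and the segment from $u'$ to $u'+z$ lies in $U$. By Step~2 and analyticity along these segments, $\omega(e,e')$ vanishes on an open set. It therefore vanishes on $U$.

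Take $e\in E_j$ and $e'\in E_{j'}$ with $j,j'\in J$. Choose $k$ large for both, and $0\ne e''\in E_k$. The identity $\omega\wedge dV=0$ reads
\begin{equation}\label{eq:cyclic}
\omega(e,e')\,dV(e'')=\omega(e,e'')\,dV(e')-\omega(e',e'')\,dV(e).
\end{equation}
The right side is zero. The analytic function $dV(e'')$ is not identically zero, since $k$ has a turning point. Hence $\omega(e,e')=0$ on $U$. Finite sums of modes are dense, so $\omega$ vanishes along every leaf.

\emph{Step 4: a single function on each leaf.} Let $\Lambda$ be a leaf and let $\Lambda_0$ be the critical set of $V|_\Lambda$. If $u\in\Lambda_0$, then $u\in Z_{\{k,l\}}$ for large distinct $k,l$, because the corresponding Hessian is $\operatorname{diag}(a_k,a_l)+O(1)$. So the closed set $\Lambda_0$ is locally contained in submanifolds of codimension at least two. Consequently $\Lambda'=\Lambda\setminus\Lambda_0$ is connected and dense in $\Lambda$.

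Near each $u\in\Lambda'$, use $V$ as a coordinate. Step~3 gives $\tV=\phi_u(V)$ for an analytic germ $\phi_u$ at $V(u)$. Extend one of these germs to an analytic function $\phi$ on a maximal open real interval. The set of $u\in\Lambda'$ for which $\phi_u$ is the germ of $\phi$ at $V(u)$ is open. It is also closed: at a limit point, $\phi_u$ agrees with $\phi$ on an overlapping interval, and maximality applies. Thus $\tV=\phi(V)$ on $\Lambda'$.

The open interval $V(\Lambda')$ is the interior of $V(\Lambda)$. By continuity, the identity extends to the critical points with values in it. Suppose that $V(u)$ is an endpoint, and take $0\ne e\in E_k$ with $k$ large. For small $t\ne0$, the states $u+te$ lie in $\Lambda'$, and their energies fill a punctured one-sided neighborhood of $V(u)$. Hence $\phi$ has the limit $\tV(u)$ at that endpoint. This proves the first assertion.

If the model reproduces the dynamics, then \eqref{eq:T} holds by Lemma~\ref{lem:turn}. For $k\in J$ and $\mu_k\ne0$ we obtain $\tL_k\phi'(V)\mu_k=L_k\mu_k\neq0$, which is the second assertion.

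\emph{The smooth case.} In Remark~\ref{rem:smooth}, $u_*\in Z_{\{j,k\}}\cap Z_{\{j',k\}}$ for large $k$. Step~2 and Taylor's formula on the segments of Step~3 show that the right side of \eqref{eq:cyclic} is $O(\|u-u_*\|_\X^m)$ for every $m$. For a dense set of directions $v$, the function $dV(e'')$ has a simple zero at $t=0$ along $u_*+tv$. So $\omega(e,e')$ vanishes to infinite order along these lines. By density and polarization, all its derivatives vanish at $u_*$. \qed

\subsection{Proof of Theorem~\ref{thm:conservative}}\label{app:conservative}

Rescaling $\tV$ and the multipliers, we may assume $B=1$. We may also assume $\epsilon\le1$, since otherwise $\lambda=0$ suffices.

\emph{Step 1: single-mode flows.} For $1\le k\le N$, consider the vector field $Y_k=\ii\mu_k$ on $\X_N$, with values in $E_k$. It preserves $P_0u$ and $V$, and its divergence is $\operatorname{tr}(\ii H_{kk})=0$. Its flow therefore preserves $D$ and Lebesgue measure. Hence
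\begin{equation}\label{eq:ibp}
\int_DY_kh\,du=0\qquad\text{for every $h$ of class $C^1$ near }\overline D .
\end{equation}
Let $f_k=Y_k\tV$. Since $G_k=-w_kY_k$, \eqref{eq:law} gives $-w_kf_k\le|G_k-\tG_k|$. The function $w_k$ has a fixed sign and is bounded away from zero on $\overline D$. By \eqref{eq:ibp}, the positive and negative parts of $f_k$ have equal integrals. Thus $\int_D|f_k|\le C\epsilon$.

\emph{Step 2: commutators.} For $1\le k<N$, let $g_k=[Y_k,Y_{k+1}]\tV=Y_kf_{k+1}-Y_{k+1}f_k$. The commutator is a smooth vector field, so $g_k$ has $C^1$ norm at most $C$. By \eqref{eq:ibp},
\[
\int_Dg_k^2=\int_D\bigl(f_k\,Y_{k+1}g_k-f_{k+1}\,Y_kg_k\bigr)\le C\epsilon .
\]
Where all the forces are nonzero, write $\tmu_k=(\lambda_k+\ii\tau_k)\mu_k$ with $\lambda_k,\tau_k$ real. Then $f_k=\tau_k|\mu_k|^2$. From $[Y_k,Y_{k+1}]=\ii H_{k+1,k}Y_k-\ii H_{k,k+1}Y_{k+1}$ we obtain
\begin{equation}\label{eq:bracket}
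g_k=(\lambda_k-\lambda_{k+1})b_k+O(|\tau_k|+|\tau_{k+1}|),\qquad b_k=\int_{\T^1}F''(u)\,Y_k(u)\,Y_{k+1}(u)\,dx .
\end{equation}

\emph{Step 3: nondegeneracy.} Choose $c\in I$ with $F'''(c)\ne0$ and $\alpha_k:=a_k+F''(c)\ne0$ for $1\le k\le N$. At $u=c+t\sum_{l=1}^{k+1}\cos lx$, we have $Y_l=-t\alpha_l\sin lx+O(t^2)$ for $l=k,k+1$. The constant $F''(c)$ contributes nothing to $b_k$, by orthogonality. Therefore
\[
b_k=\tfrac14F'''(c)\alpha_k\alpha_{k+1}t^3+O(t^4).
\]
So $b=\prod_{k<N}b_k$ is a nonzero analytic function on the connected set $\X_N\cap\X_I$.

We use the sublevel estimate of \cite{CCW}: if some partial derivative of a smooth function $b$ is bounded away from zero on a cube, then $\{|b|<\delta\}$ has measure at most $C\delta^\gamma$ in that cube, for some $\gamma>0$. By analyticity and compactness, finitely many such cubes cover $\overline D$. The same bound therefore holds in $D$ for $0<\delta\le1$.

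\emph{Step 4: conclusion.} On $\{|b|\ge\delta\}$, all $|b_k|$ and $|\mu_k|$ are at least $\delta/C$. Thus $|\tau_k|\le C\delta^{-2}|f_k|$, and \eqref{eq:bracket} gives
\[
\sum_k|\tmu_k-\lambda_1\mu_k|\le C\delta^{-3}\Bigl(\sum_k|f_k|+\sum_k|g_k|\Bigr).
\]
On the rest of $D$ take $\lambda=0$. The integral in the theorem is at most $C(\delta^{-3}\epsilon^{1/2}+\delta^\gamma)$. Choose $\delta=\epsilon^{1/(6+2\gamma)}$, or let $\delta\to0$ if $\epsilon=0$. This proves the estimate with $\theta=\gamma/(6+2\gamma)$. \qed

\subsection{Proof of Theorem~\ref{thm:freeze}}\label{app:freeze}

Here we index Fourier coefficients by all $k\in\mathbb Z^d$, write $e_k=e^{\ii k\cdot x}$, and extend derivatives complex-multilinearly. Then $\tmu_k=D\tV[e_{-k}]$, and there are symmetric polynomials $g_n$ with
\[
D^nG(0)[e_{k_1},\dots,e_{k_n}]=g_n(k_1,\dots,k_n)\,e_{k_1+\dots+k_n}.
\]

Let $k\ne0$ and $g_1(k)\ne0$. Lemma~\ref{lem:turn} uses only its stated assumption on $G_k$, so it gives $\tmu_k(0)=0$. Hence $-\tL_k(0)D\tmu_k(0)=DG_k(0)\ne0$, and $\tL_k(0)\ne0$. Near $0$ we can therefore write $\tmu_k=R_kG_k$, with $R_k=-1/\tL_k$ smooth. Put $r(k)=R_k(0)\ne0$.

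Call a lattice tuple $(k_0,\dots,k_n)$ with zero sum \emph{admissible} if no nonempty proper subfamily has zero sum and $g_1(\pm k_i)\ne0$ for all $i$. The inadmissible tuples lie in the zero set of a nonzero polynomial in $(k_1,\dots,k_n)$.

For an admissible tuple, differentiate $\tmu_{-k_0}=R_{-k_0}G_{-k_0}$ at $0$ in the directions $e_{k_1},\dots,e_{k_n}$. A term of the Leibniz formula vanishes unless the frequencies falling on $G_{-k_0}$ sum to $-k_0$. By admissibility, all derivatives must then fall on $G_{-k_0}$. So
\[
D^{n+1}\tV(0)[e_{k_0},\dots,e_{k_n}]=r(-k_0)\,g_n(k_1,\dots,k_n).
\]
The left side is symmetric, which gives
\begin{equation}\label{eq:helm}
r(-k_0)\,g_n(k_1,k_2,\dots,k_n)=r(-k_1)\,g_n(k_0,k_2,\dots,k_n).
\end{equation}

Since $G$ is nonlinear, there are $n\ge2$ and an admissible tuple with $g_n(k_1,\dots,k_n)\ne0$. Keep $k_1,k_3,\dots,k_n$ fixed and vary $k_0$, adjusting $k_2$ to keep the sum zero. By \eqref{eq:helm}, $r$ agrees with a rational function $\rho$ at all lattice points outside the zero set of a nonzero polynomial $\pi$. We take $\pi$ even and divisible by the denominator of $\rho$.

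For every $n\ge1$, \eqref{eq:helm} with $\rho$ in place of $r$ now holds at all lattice tuples with zero sum outside an algebraic hypersurface. It is therefore an identity of rational functions. Hence \eqref{eq:helm} holds for all tuples with zero sum and $\pi(k_0)\pi(k_1)\ne0$, admissible or not.

This says that the polynomial vector field $u\mapsto\sum_{\pi(k)\ne0}r(k)G_k(u)e_k$ has a symmetric derivative on trigonometric polynomials with frequencies in $\{\pi\ne0\}$. By the Poincar\'e lemma, it is the gradient of a polynomial functional $V^\circ$. Then $\mu^\circ_k=r(k)G_k$, which is the first assertion.

For $G(u)=p(\partial_x)u-uu_x$, we have $g_1(k)=p(\ii k)$ and $g_2(k_1,k_2)=-\ii(k_1+k_2)$. With $n=2$, \eqref{eq:helm} shows that $kr(k)$ is constant for large $|k|$, so $r$ is odd there. With $n=1$, it gives $r(k)p(\ii k)=r(-k)p(-\ii k)$. Thus $p$ is odd. \qed

\end{document}
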